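# When the Convex Hull of the p-Efficient Points Defines a Probabilistic Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dual methods for problems with a joint probabilistic constraint replace the $p$-level set of an $m$-variate distribution function by its convex hull. We ask whether this hull is the $p$-level set of another distribution function. For distributions with finitely many $p$-efficient points, we prove that it always is when $m\le3$. For every $m\ge4$ and every $p\in(0,1)$, this fails for some vector with independent 0–1 components. If $m\ge4$ and the hull is a polyhedron with vertices in general position, it is a level set exactly when it has no bounded two-dimensional face.

**Keywords:** Stochastic Programming, Probabilistic Constraints, $p$-Efficient Points, Convex Hull, Polyhedra

## 1 Introduction

Let $Y$ be a random vector in $\mathbb R^m$, let $p\in(0,1)$, and put
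$$\mathcal Z_p(Y)=\{y\in\mathbb R^m:\ \mathbb P[Y\le y]\ge p\}.$$
The minimal points of this set are the *$p$-efficient points* of $Y$. For concave $f,g_1,\dots,g_m$ and a closed convex set $\mathcal D$, consider the problem
$$\max\{f(x):\ g(x)\in\mathcal Z_p(Y),\ x\in\mathcal D\}.\tag{1}$$
The methods of Dentcheva, Lai and Ruszczyński [3] solve its relaxation, the *convex hull problem*
$$\max\{f(x):\ g(x)\in\operatorname{co}\mathcal Z_p(Y),\ x\in\mathcal D\}.\tag{2}$$
Does the relaxation merely exchange one distribution for another? That is, is there a random vector $Y'$ in $\mathbb R^m$ with
$$\mathcal Z_p(Y')=\operatorname{co}\mathcal Z_p(Y)\,?\tag{3}$$

We study this question when $Y$ has finitely many $p$-efficient points. This covers all scenario models and, by [4], all integer random vectors. For $m\le3$ equation (3) always has a solution (Theorem 3.4). For $m\ge4$ it need not, even if the components of $Y$ are independent (Section 5). Theorem 4.3 decides the question for $m\ge4$ when the vertices of the hull are in general position. Without general position we obtain only a necessary condition and a sufficient one. We do not settle the case of nonpolyhedral hulls in $\mathbb R^3$.

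The closest earlier results give conditions under which the original distribution already describes the hull. Log-concavity makes $\mathcal Z_p(Y)$ convex [6]. For $r$-concave distribution functions on the integer lattice, $\mathcal Z_p(Y)$ and its hull contain the same integer points [4]. Level sets of a given distribution function have also been studied as multivariate Value at Risk [2]. We know of no earlier treatment of (3). The device of obtaining supermodularity by a steep transformation is known; see [1] for finite lattices. It cannot change the sign of a kink, and kinks are the difficulty here.

We write $\mathbf 1=(1,\dots,1)$, $e_i$ for the unit vectors, and $t_\pm=\max(\pm t,0)$. These operations, as well as $\wedge$, $\vee$ and inequalities, act componentwise. For a measure $\mu$ we put $F_\mu(y)=\mu\{z:z\le y\}$.

## 2 Representable Sets

**Definition 2.1** *A set $Z\subset\mathbb R^m$ is* representable *if $Z=\mathcal Z_p(Y)$ for some $Y$ and some $p\in(0,1)$. An* upper polyhedron *is a set $\operatorname{co}V+\mathbb R^m_+$ with $V$ finite and nonempty.*

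A representable set is bounded below and is the union of the orthants at its $p$-efficient points [3, Lemma 2.3 and Proposition 2.4]. Thus the hulls under study are upper polyhedra. The next lemma shows that the value of $p$ is immaterial.

**Lemma 2.2** *Let $\mu$ be a finite measure, $c>0$ and $l\in\mathbb R^m$. If $Z=\{y\ge l:F_\mu(y)\ge c\}$ is nonempty, then for every $p\in(0,1)$ there is a random vector $Y$ with $\mathcal Z_p(Y)=Z$.*

**Proof:** Let $\mu'$ be the image of $\mu$ under $y\mapsto y\vee l$, and let $z\in Z$. For small $\varepsilon>0$,
$$\varepsilon\mu'+(p-\varepsilon c)\,\delta_l+\big(1-p+\varepsilon c-\varepsilon\mu(\mathbb R^m)\big)\,\delta_z$$
is a probability measure with the required level set. □

Applying the lemma to counting measures, we see that every upper polyhedron is the convex hull of some $\mathcal Z_p(Y)$ with $Y$ finitely valued.

Call a continuous function $R$ on an open set $U\subset\mathbb R^m$ *$\Delta$-monotone* if its mixed differences in every nonempty set of coordinates are nonnegative on boxes contained in $U$. This is a local property, and it is preserved by sums. If $R\ge0$ is $\Delta$-monotone and $l\in\mathbb R^m$, then the $m$-fold differences of $R\cdot 1_{\{y\ge l\}}$ define a locally finite Lebesgue–Stieltjes measure on $U$.

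A function $\min_i\theta_i(y_i)$ with continuous nondecreasing $\theta_i$ is $\Delta$-monotone. Indeed, on a box it is a constant plus a mixture of indicators of upper orthants. We also need a standard composition rule; compare [8].

**Lemma 2.3** *Let $\xi_1,\dots,\xi_k$ be $\Delta$-monotone near $y$. Let $H$ be of class $C^m$ near $\xi(y)$, with all partial derivatives of orders $1,\dots,m$ nonnegative there. Then $H\circ\xi$ is $\Delta$-monotone near $y$.*

**Proof:** For smooth $\xi_i$, the chain rule expresses each derivative of $H\circ\xi$ in distinct coordinates as a sum of products of nonnegative factors. The general case follows by mollifying the $\xi_i$. □

The minimal points of an upper polyhedron are exactly the points of its bounded faces. If these faces are only vertices and edges, a representation is easy to find.

**Proposition 2.4** *An upper polyhedron $Z\subset\mathbb R^m$ without bounded two-dimensional faces is representable.*

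**Proof:** Let $l$ be the componentwise infimum of $Z$. If there is no bounded edge, then $Z=l+\mathbb R^m_+$ and we are done.

Let $w$ be a relative interior point of a bounded edge $E$ with direction $t$. The set $Z$ is the union of the closed sets $\Phi+\mathbb R^m_+$ over its bounded faces $\Phi$, and only $E+\mathbb R^m_+$ contains $w$. By convexity,
$$Z\subset w+\mathbb Rt+\mathbb R^m_+.\tag{4}$$
In particular, $w_i=l_i$ when $t_i=0$. Let $w'$ agree with $w$ where $t_i>0$ and with $l$ elsewhere. Define $w''$ in the same way using $t_i<0$. By (4), every point of $Z$ dominates $w'$ or $w''$. A point dominating both dominates $w$. Hence
$$F_w(y)=1_{\{y\ge w'\}}+1_{\{y\ge w''\}}$$
is at least $1$ on $Z$ and at most $1$ outside $Z$.

Now let $y\ge l$, $y\notin Z$. Choose $z>y$ on a facet of $Z$, with normal $a\ge0$. Since $z>l$, the vector $a$ has at least two positive entries. The facet is the union of the closed sets $\Phi+\operatorname{cone}\{e_i:a_i=0\}$ over its bounded faces $\Phi$. Those with $\Phi$ a vertex have dimension at most $m-2$ and may be omitted.

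Consequently some bounded edge of this facet contains an interval of points $w$ with $w_i>y_i\ge l_i$ whenever $a_i>0$. Its direction $t$ is nonzero in these coordinates, and $\langle a,t\rangle=0$, so both signs occur among them. Thus $F_w(y)=0$ on that interval.

Take a sequence $w^1,w^2,\dots$ dense in the relative interiors of the bounded edges. Lemma 2.2 applies to $\sum_k2^{-k}F_{w^k}$ with $c=1$. □

## 3 Three Constraints

Let $Z\subset\mathbb R^3$ be an upper polyhedron. Along an edge, the two facet inequalities can be scaled so that their minimum is $\Delta$-monotone. Around a vertex these scalings are in general incompatible. We shall therefore add two functions. The first reaches the required level at the vertices. The second supplies the remainder, and vanishes at the vertices fast enough to absorb the incompatibility.

Let $l$ and $\bar l$ be the componentwise minimum and maximum of the vertices of $Z$. Then
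$$Z=\{y\ge l:\ y\wedge\bar l\in Z\}.\tag{5}$$
Drop the facet inequalities of the form $y_i\ge l_i$, and add three valid inequalities with linearly independent positive normals. This gives $Z=P\cap(l+\mathbb R^3_+)$, where
$$P=\{y:\ \ell_k(y)\ge0,\ k=1,\dots,n\}$$
contains no line, and the gradient $a^k\ge0$ of each affine function $\ell_k$ has at least two positive entries. We take this description to be irredundant. A facet with $a^k_i=0$ is called an *$i$-wall*.

Let $\Sigma=\partial P$, let $V$ be the set of vertices of $P$, and put
$$X_v=\Sigma\cap(v+\mathbb R^3_+),\qquad X=\bigcup_{v\in V}X_v,\qquad r(y)=\operatorname{dist}(y,X).$$
The set $X_v$ consists of $v$ and of the rays $v+\mathbb R_+e_i$ for which $v$ lies on an $i$-wall. A point of such a ray, other than $v$, lies on $i$-walls only. It follows that the sets $X_v$ are pairwise disjoint.

An edge between two $i$-walls is one of these rays. All other edges are called *regular*. Each point of $\Sigma\setminus X$ lies in the relative interior of a facet or of a regular edge.

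Below, $c$ and $C$ denote positive constants, and $\asymp$ denotes equality up to such factors. We use Hoffman's bound [5]: the distance to a nonempty polyhedron is at most a constant times the largest violation of its inequalities.

Let $E$ be a regular edge between facets $k$ and $k'$. The three ratios $a^k_i/a^{k'}_i\in[0,\infty]$ are well defined, and their median is finite and positive. We can therefore choose $c_{E,k},c_{E,k'}>0$ such that, for $a=c_{E,k}a^k$ and $b=c_{E,k'}a^{k'}$, the vector $a-b$ has at most one positive and at most one negative entry. The function
$$\tau_E(y)=\min\big(\langle(a-b)_+,y\rangle,\ \langle(b-a)_+,y\rangle\big),$$
written with the origin on $E$, is $\Delta$-monotone, and
$$\min(c_{E,k}\ell_k,\ c_{E,k'}\ell_{k'})=\langle a\wedge b,y\rangle+\tau_E(y).\tag{6}$$

The *local variables* at $w\in\Sigma\setminus X$ are the coordinates $y_i$ for which $w$ lies on no $i$-wall, together with $\tau_E$ if $w$ lies on a regular edge $E$. They are $\Delta$-monotone, and at least one of them is a coordinate.

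Next we choose multipliers $\lambda_k$ with values between two positive constants.

- If facet $k$ is not a wall, let $\lambda_k$ be smooth on $\mathbb R^3\setminus V$ and equal to $c_{E,k}$ near each relative interior point of each edge $E$ of the facet. Near each vertex we require it to be invariant under dilations centered there. This is possible because edges meet only at vertices and at positive angles. On bounded sets, $|D^j\lambda_k|\le Cr^{-j}$ for $j\le3$.
- If facet $k$ is an $i$-wall, fix $j\ne i$. The regular edges of the wall project onto intervals of the $y_j$-axis with disjoint interiors. Let $\lambda_k$ be a step function of $y_j$, equal to $c_{E,k}$ inside the interval of $E$. Its discontinuities meet the wall only in $X$.

Put $\psi=\min_k\lambda_k\ell_k$ on $\mathbb R^3\setminus X$.

**Lemma 3.1** *The function $\psi$ is negative exactly outside $P$, and $|\psi|\asymp\operatorname{dist}(\cdot,\Sigma)$. Near each $w\in\Sigma\setminus X$, either $\psi$ is an affine function of the local variables with positive coefficients, or $\psi=\lambda_k\ell_k$ with $a^k>0$.*

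**Proof:** The first assertion follows from the bounds on $\lambda_k$ and Hoffman's bound. Near $w$ only the facets containing $w$ affect the minimum. Inside a facet we obtain $\lambda_k\ell_k$, with $\lambda_k$ locally constant in the case of a wall. On a regular edge we obtain (6). □

We turn to the vertices. Fix $v\in V$, move it to the origin, and let $T_v$ be the tangent cone of $P$ at $v$. Its walls and local variables are defined as for $P$. In the next lemma and its preparation, $\{i,j,k\}=\{1,2,3\}$.

Suppose that $v$ lies on an $i$-wall. The projection of $T_v$ along $e_i$ is the planar cone defined by the $i$-walls through $v$. One of its two boundary rays has $y_j<0<y_k$. The points of $T_v$ over this ray form the cone generated by $e_i$ and by the direction $t^{ij}$ of a regular edge. We normalize $t^{ij}_j=-1$ and put $\kappa_{ij}=(t^{ij}_i)_-$. If $v$ lies on no $i$-wall, we put $\kappa_{ij}=0$. Define
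$$M_{v,i}(y)=\min(y_i,\ \kappa_{ij}y_j,\ \kappa_{ik}y_k,\ 0),\qquad N_v=\sum_{i=1}^3M_{v,i}^4.$$
Each $-M_{v,i}^4$ is a minimum of nondecreasing functions of single coordinates, so $-N_v$ is $\Delta$-monotone. Moreover,
$$N_v^{1/4}\asymp\operatorname{dist}(\cdot,\,v+\mathbb R^3_+).\tag{7}$$

**Lemma 3.2** *Near each $w\in\partial T_v\setminus X_v$ one has $M_{v,i}=\min(\zeta,0)$, where $\zeta$ is an affine function of one local variable at $w$.*

**Proof:** Suppose first that $w$ lies on an $i$-wall. For one of the two choices of $j$ we have $w=\theta t+se_i$, where $t=t^{ij}$, $\theta>0$ and $s\ge0$. Write $\kappa=\kappa_{ij}$. Since $w_j<0<w_k$, near $w$ we have $M_{v,i}=\min(y_i,\kappa y_j)\le0$.

If $s>0$, then $w$ is inside the wall and $w_i>\kappa w_j$. Thus $M_{v,i}=\kappa y_j$, and $y_j$ is a local variable. If $s=0$ and $t_i>0$, then $M_{v,i}=0$ near $w$.

Let $s=0$ and $t_i=-\kappa\le0$, so that $w$ lies on the edge $E=\mathbb R_+t$. Let $a,b$ be as in (6), with $a$ normal to the $i$-wall. Then $(a-b)_i=-b_i<0$. The other two entries of $a-b$ are nonnegative, and at most one is positive. As $\langle a-b,t\rangle=0$ and $t_k>0$, we must have $(a-b)_k=0$ and $(a-b)_j=\kappa b_i$. Hence $M_{v,i}=\tau_E/b_i$ near $w$.

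Suppose now that $w$ lies on no $i$-wall, so that $y_i$ is a local variable. It suffices to show that $\kappa_{ij}w_j>\min(w_i,0)$ whenever $\kappa_{ij}>0$, because then $M_{v,i}=\min(y_i,0)$ near $w$.

Assume the contrary, and put $t=t^{ij}$, $\theta=-w_j\ge0$ and $d=w-\theta t$. Then $d_j=0$ and $d_i\ge0$. The normal $a$ of the $i$-wall containing $t$ satisfies $\langle a,d\rangle=\langle a,w\rangle>0$, so $d_k>0$. If $b$ is the normal of a facet containing $w$, then
$$0=\theta\langle b,t\rangle+\langle b,d\rangle.$$
Both terms are nonnegative, and therefore $b_k=0$. But then $\langle b,t\rangle=-\kappa_{ij}b_i-b_j<0$, contradicting $t\in T_v$. □

Choose a closed box $B$ whose interior contains $V$, the box $[l,\bar l]$, and all points at which the lines $y+\mathbb R\mathbf 1$, $y\in[l,\bar l]$, meet $\Sigma$. Let $W\supset B$ be a bounded open box. For $\eta,\varepsilon>0$ put
$$G=\sum_{v\in V}(1-N_v/\eta)_+^4,\qquad \Omega=\{y\in W:\ \operatorname{dist}(y,\Sigma)<\varepsilon r(y)\}.$$
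By Lemma 2.3, $G$ is $\Delta$-monotone on $\mathbb R^3$.

**Lemma 3.3** *One can choose $\eta$ and $\varepsilon$ so that $G=1$ on $X$, and so that near each $y\in\Omega$*
$$\psi=\hat\psi(\xi),\qquad q:=(1-G)^{1/4}=\hat q(\xi).$$
*Here $\xi$ is the list of local variables at some point of $\Sigma\setminus X$, the function $\hat\psi$ is the corresponding expression from Lemma 3.1, and $\hat q$ is of class $C^3$. At $\xi(y)$, uniformly in $y\in\Omega$,*
$$\hat q\asymp r(y),\qquad |D^j\hat q|\le Cr(y)^{1-j},\quad j=1,2,3.\tag{8}$$

**Proof:** Apply Hoffman's bound to the intersection of each facet with $v+\mathbb R^3_+$. If this intersection is empty, the two polyhedra are a positive distance apart. With (7) we obtain, on $W$,
$$cN_v^{1/4}\le\operatorname{dist}(\cdot,X_v)\le C\big(\operatorname{dist}(\cdot,\Sigma)+N_v^{1/4}\big).$$
For small $\varepsilon$ it follows that $N_v^{1/4}\asymp\operatorname{dist}(\cdot,X_v)$ on $\Omega$. Also, $X_v$ is a positive distance from $v'+\mathbb R^3_+$ for $v'\ne v$. We can therefore fix $\eta$ so small that:

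1. each $y\in\Omega\cup X$ satisfies $N_v(y)\le\eta$ for at most one $v$, and then $r(y)=\operatorname{dist}(y,X_v)$;
2. the constraints inactive at $v$ are inactive on $\{N_v\le\eta\}$.

The first property gives $G=1$ on $X$.

Call a point $y$ *good* if, for some $w\in\Sigma\setminus X$, the following formulas hold near $y$ in the local variables of $w$: the formula of Lemma 3.1 for $\psi$, and those of Lemma 3.2 for every $v$ with $N_v(y)\le\eta$. Only finitely many formulas are involved. The good points form an open set, which contains $\Sigma\setminus X$ by the second property. We show that it contains $\Omega$ after $\varepsilon$ is decreased.

Near a point of $X\setminus V$, the surface $\Sigma$ consists of two half-planes bounded by a line. The formulas are invariant under translations along this line and dilations about its points. Hence a sector around each half-plane is good. In a neighborhood of the point, these sectors include all $y$ with $\operatorname{dist}(y,\Sigma)<\varepsilon r(y)$, for some $\varepsilon>0$.

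Near a vertex, take a small sphere centered there. Its intersection with $\Sigma$ is covered by finitely many good neighborhoods and neighborhoods of the kind just described. So one $\varepsilon$ serves on the sphere, and by dilation invariance it serves in the punctured ball. Compactness of $\Sigma\cap\overline W$ now gives one $\varepsilon$ for all of $W$.

Let $y\in\Omega$. If $N_v(y)>\eta$ for all $v$, then $q=1$ near $y$ and $r(y)\asymp1$. Otherwise $1-G=1-(1-N_v/\eta)_+^4$ near $y$ for a single $v$, and $1-G\asymp N_v\asymp r^4$ at $y$. In the variables $\xi$, the function $N_v$ is a sum of three terms $\min(\zeta,0)^4$, with $|\min(\zeta,0)|\le Cr$. Thus the derivatives of $1-G$ of order $j\le3$ in these variables are $O(r^{4-j})$. Taking the fourth root gives (8). □

**Theorem 3.4** *For $m\le3$, every upper polyhedron in $\mathbb R^m$ is representable, at every level $p\in(0,1)$. In particular, (3) has a solution whenever $m\le3$ and $Y$ has finitely many $p$-efficient points.*

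**Proof:** Proposition 2.4 and Lemma 2.2 cover $m\le2$. Let $m=3$.

By Lemma 3.1 and (8), there is a constant $A$ such that, for all $K>0$, we have $q+K\psi\le0$ at those points of $\Omega\setminus P$ where $\operatorname{dist}(\cdot,\Sigma)\ge Ar/K$. For large $K$ the set
$$\Omega_K=\{y\in W:\ \operatorname{dist}(y,\Sigma)<2Ar(y)/K\}$$
is contained in $\Omega$. Define
$$R=(q+K\psi)_+^4\quad\text{on }\Omega_K,\qquad R=0\quad\text{on }\{y\in W\setminus P:\ \operatorname{dist}(y,\Sigma)>Ar(y)/K\}.$$
The two definitions agree on the overlap of these open sets. They give a continuous function on $U=\Omega_K\cup(W\setminus P)$, with $R\le Cr^4$.

*The function $R$ is $\Delta$-monotone for large $K$.* Let $y\in\Omega_K$ and $H=\hat q+K\hat\psi$. At $\xi(y)$, for all large $K$ and with constants independent of $y$ and $K$,
$$H\le Cr,\qquad \partial_iH\ge cK\ \text{ for all } i,\qquad |D^jH|\le CKr^{1-j},\quad j=1,2,3.\tag{9}$$
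For affine $\hat\psi$ this is immediate from (8). For $\hat\psi=\lambda_k\ell_k$ we also use $|D^j\lambda_k|\le Cr^{-j}$ and $|\ell_k(y)|\le Cr/K$. With slightly worse constants, (9) holds in a neighborhood of $\xi(y)$.

Where $H>0$, expand a partial derivative of $H^4$ of order $j\le3$ by the chain rule. The term with $j$ first derivatives of $H$ is at least $cH^{4-j}K^j$. Every other term has $b<j$ differentiated factors, and its absolute value is at most
$$CH^{4-b}K^br^{b-j}\le CH^{4-j}K^{j-1}.$$
Thus, for large $K$, all partial derivatives of $H_+^4$ of orders $1,2,3$ are nonnegative near $\xi(y)$, and Lemma 2.3 applies. We fix such a $K$.

*The function $R$ generates a finite measure on $B\setminus P$.* Let $l^0$ be the lower corner of $B$, and let $\rho$ be the measure on $U$ defined by $R\cdot1_{\{y\ge l^0\}}$. A point $y\in B\setminus P$ in the support of $\rho$ satisfies $\operatorname{dist}(y,\Sigma)\le Ar(y)/K$. For a fixed small $\delta>0$, the cube with center $y$ and side $2\delta r(y)$ therefore lies in $\Omega_K$. Since $R\le Cr^4$, the concentric cube of side $\delta r(y)$ has mass at most $Cr(y)^4$, which is at most a constant times its volume. Besicovitch's theorem gives a subcover by such cubes with bounded overlap. Hence $\rho(B\setminus P)<\infty$.

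*Identification of the level set.* Let $\mu$ be the sum of the restriction of $\rho$ to $B\setminus P$ and the restriction to $B$ of the measure defined by $G\cdot1_{\{y\ge l^0\}}$. For $y\in B\setminus P$ the box $[l^0,y]$ misses $P$, so
$$F_\mu(y)=G(y)+R(y).$$
On $(\Sigma\cap W)\setminus X$ we have $G+R=G+q^4=1$. At points of $X$ we have $G=1$, while $R$ tends to zero. Thus $F_\mu(w-s\mathbf 1)\to1$ as $s\downarrow0$, for every $w\in\Sigma\cap\operatorname{int}B$. Each point of $[l,\bar l]\cap P$ dominates such a $w$, so $F_\mu\ge1$ there.

If $y\in[l,\bar l]\setminus P$, there is a point $w>y$ in $\Sigma\cap\operatorname{int}B$. We may take $w\notin X$, because $X$ is nowhere dense in $\Sigma$. Since $q(w)>0$, (9) shows that $R$ increases strictly in the direction $\mathbf 1$ near $w$. Hence $F_\mu(y)\le F_\mu(w-s\mathbf 1)<1$ for small $s>0$.

Finally, restrict $\mu$ to $\{z\le\bar l\}$. By (5), Lemma 2.2 applies with $c=1$. □

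## 4 Four or More Constraints

Call a nonzero vector *bimonotone* if it has at most one positive and at most one negative entry. Such vectors are familiar as the normals of half-spaces that are sublattices [7, 9]. In $\mathbb R^3$, two independent nonnegative vectors always have a bimonotone linear combination, and this gave (6). We now show that such a combination is necessary in every dimension.

In the next theorem the distribution is arbitrary. It may even give mass to points with infinite coordinates.

**Theorem 4.1** *Let $a,b\in\mathbb R^m_+$ be linearly independent, with no bimonotone linear combination. Let*
$$Q=\{y:\langle a,y\rangle\ge\alpha,\ \langle b,y\rangle\ge\beta\},$$
*and let $O$ be a nonempty relatively open subset of $\{y:\langle a,y\rangle=\alpha,\ \langle b,y\rangle=\beta\}$. There is a point $y^0\notin Q$ such that every distribution function $F$ with $F\ge p$ on $O$ and $F\le p$ outside $Q$ equals $p$ near $y^0$.*

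**Proof:** Put $d_i=(a_i,b_i)\in\mathbb R^2_+$, and order the nonzero $d_i$ by their polar angles $\theta_i$. If some $d_j\neq0$ had at most one of these vectors strictly on each side, then $a_jb-b_ja$ would be bimonotone. So there are at least four of them, and the second and the next to last have different angles. After renumbering,
$$\theta_1\le\theta_2<\theta_3\le\theta_4.\tag{10}$$
Let $T=\{a,b\}^\perp$. No coordinate vanishes identically on $T$, since each $e_i$ is bimonotone.

Fix $w^0\in O$ and $t\in T$ with $t_1<0$ and $w^0+[0,1]t\subset O$. The pair
$$\big(\langle a,t_+\rangle,\langle b,t_+\rangle\big)=\big(\langle a,t_-\rangle,\langle b,t_-\rangle\big)$$
is nonnegative and nonzero, so $w^0-t_-\notin Q$. Choose $y^0>y^1>w^0-t_-$ with $y^0\notin Q$. By monotonicity it is enough to prove $F(y^1)\ge p$. Suppose that $\gamma=p-F(y^1)>0$.

*Averaging.* Let $O_0$ be a small ball about $w^0$ in $O$ such that $w-t_-\le y^1$ on $O_0$ and $\overline{O_0}+[0,1]t\subset O$. Take a smooth $\omega\ge0$ with compact support in $O$, equal to $1$ on $O_0+[0,1]t$. Define
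$$\Phi_n(y)=n\int\big(F(w+y/n)-p\big)\,\omega(w)\,dw,$$
where $dw$ is Lebesgue measure on $w^0+T$.

For almost every $w\in O$, no coordinate of $w$ is an atom of the corresponding marginal $F_i$. At such a point $F$ is continuous, so $F(w)=p$. Thus $\Phi_n(0)=0$.

On bounded parts of $w^0+T$, each coordinate maps $dw$ to a measure with bounded density. The inequality $|F(z)-F(z')|\le\sum_i|F_i(z_i)-F_i(z'_i)|$ therefore gives, for every compact $O'\subset O$,
$$\int_{O'}|F(w+y)-F(w+y')|\,dw\le C|y-y'|.\tag{11}$$
So the $\Phi_n$ are uniformly Lipschitz, and a subsequence converges locally uniformly to a function $\Phi$. For $s\in T$ and large $n$,
$$\Phi_n(y+s)-\Phi_n(y)=\int\big(F(w+y/n)-p\big)\,n\big(\omega(w-s/n)-\omega(w)\big)\,dw,$$
which tends to zero by (11). Consequently
$$\Phi(y)=\varphi(\langle a,y\rangle,\langle b,y\rangle),$$
where $\varphi$ is Lipschitz, $\varphi(0)=0$, and $\varphi\le0$ on $S=\mathbb R^2\setminus\mathbb R^2_+$.

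*The limit does not vanish on $S$.* The increment of a distribution function in one group of coordinates is nondecreasing in the other coordinates. Since $t_+$ and $t_-$ have disjoint supports, for $w\in O_0$ and $k=1,\dots,n$ we obtain
$$F\big(w+\tfrac knt\big)-F\big(w+\tfrac knt-\tfrac1nt_+\big)\ \ge\ F\big(w+\tfrac knt_+-t_-\big)-F\big(w+\tfrac{k-1}nt_+-t_-\big).$$
The right sides sum to $F(w+t)-F(w-t_-)\ge\gamma$. The integral of each left side over $O_0$ is at most $-\Phi_n(-t_+)/n$. Hence $\Phi(-t_+)\le-\gamma|O_0|$, and $\varphi$ is negative at a point of $S$.

*The contradiction.* The function $\Phi$ inherits supermodularity from $F$. Thus $\partial_{d_i}\partial_{d_j}\varphi\ge0$ for $i\ne j$, in the sense of distributions. By (10), $d_2$ is a nonnegative combination of $d_1$ and $d_3$, and $d_3$ is a nonnegative combination of $d_2$ and $d_4$. It follows that
$$\partial_{d_2}^2\varphi+\partial_{d_3}^2\varphi\ge0.$$
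In coordinates with basis $d_2,d_3$, the function $\varphi$ is subharmonic and $S$ is a sector with opening greater than $\pi$. By the strong maximum principle, $\varphi<0$ on $S$.

We finish with the classical barrier for a reentrant corner. Choose polar coordinates $(\varrho,\vartheta)$ and $\sigma>\pi$ such that $\{\varrho>0,\ 0\le\vartheta\le\sigma\}\subset S$. For small $c>0$,
$$\varphi\le-c\,\varrho^{\pi/\sigma}\sin(\pi\vartheta/\sigma)$$
holds on the boundary of $\{\varrho\le1,\ 0\le\vartheta\le\sigma\}$. The right side is harmonic, so the inequality holds inside as well. Since $\pi/\sigma<1$, this contradicts the Lipschitz continuity of $\varphi$ at the origin. □

**Corollary 4.2** *Every face of dimension at most $m-2$ of a representable upper polyhedron in $\mathbb R^m$ lies in a hyperplane with a bimonotone normal.*

**Proof:** Such a face is contained in a face of dimension $m-2$, which is the intersection of two facets. If their normals had no bimonotone combination, Theorem 4.1 would give $F(y^0)=p$ at a point outside the polyhedron. □

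We say that points are in *general position* if no three of them have collinear projections on any coordinate plane. This holds for almost every finite configuration. The $p$-efficient points of a structured distribution need not satisfy it.

**Theorem 4.3** *Let $m\ge4$. An upper polyhedron in $\mathbb R^m$ whose vertices are in general position is representable if and only if it has no bounded two-dimensional face.*

**Proof:** Sufficiency is Proposition 2.4. Suppose that a representable upper polyhedron has a bounded two-dimensional face. Since $2\le m-2$, Corollary 4.2 places this face in a hyperplane whose equation involves at most two coordinates. Three vertices of the face then violate general position. □

Every upper polyhedron can be approximated by representable sets, namely by finite unions of orthants. When the condition of Corollary 4.2 fails, all such approximations become arbitrarily sensitive to $p$.

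**Corollary 4.4** *Suppose that an upper polyhedron $Z\subset\mathbb R^m$ has a face of dimension $m-2$ lying in no hyperplane with a bimonotone normal. There is a point $y^0\notin Z$ such that $\mathbb P[Y^n\le y^0]\to p$ whenever $\mathcal Z_p(Y^n)\to Z$ in the Hausdorff distance.*

**Proof:** Take $y^0$ from Theorem 4.1. Every subsequence of the laws of $Y^n$ has a further subsequence converging weakly on $[-\infty,\infty]^m$. Let $F$ be the limiting distribution function.

If $y\in Z$ and $s>0$, then $y+s\mathbf 1\in\mathcal Z_p(Y^n)$ for large $n$. Hence $F\ge p$ on $Z$. If $y\notin Z$ and $s>0$ is small, then $y+s\mathbf 1\notin\mathcal Z_p(Y^n)$ for large $n$. Hence $F\le p$ outside $Z$.

Thus $F=p$ near $y^0$. In particular $F$ is continuous at $y^0$, and the assertion follows. □

## 5 Illustration

Fix $p\in(0,1)$. Let $Y_1,Y_2,\dots$ be independent 0–1 variables with
$$\mathbb P[Y_1=0]=p,\qquad \mathbb P[Y_i=0]=\sqrt p\quad(i=2,3,4),\qquad \mathbb P[Y_i=0]=p/2\quad(i\ge5).$$

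For $Y=(Y_1,Y_2,Y_3)$ the $p$-efficient points are $(1,0,0)$ and $(0,1,1)$, and
$$\operatorname{co}\mathcal Z_p(Y)=\{y\ge0:\ y_1+\min(y_2,y_3)\ge1\}.$$
Let $\mu$ be the sum of the uniform probability measures on the segments joining the origin to these two points. Lemma 2.2 with $l=0$ and $c=1$ gives an explicit solution of (3).

Now take $Y=(Y_1,\dots,Y_4)$. A 0–1 vector $y$ belongs to $\mathcal Z_p(Y)$ exactly when $2y_1+y_2+y_3+y_4\ge3$. The $p$-efficient points are
$$(1,1,0,0),\quad(1,0,1,0),\quad(1,0,0,1),\quad(0,1,1,1).$$
The inequalities
$$2y_1+y_2+y_3+y_4\ge3,\qquad y_1+y_2\ge1$$
are valid for the hull, and both are tight on the triangle spanned by the last three points. A linear combination of their normals has the form $(2s+t,\,s+t,\,s,\,s)$. If $s\ne0$, its last two entries have the same sign. If $s=0$ and $t\ne0$, its first two entries do. No combination is bimonotone, so by Theorem 4.1 equation (3) has no solution.

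For $m>4$, the level set of $(Y_1,\dots,Y_m)$ is the product of the preceding one with $[1,\infty)^{m-4}$, and the same two inequalities apply. Together with Theorem 3.4 this proves the following.

**Theorem 5.1** *Let $p\in(0,1)$. Equation (3) has a solution for every random vector in $\mathbb R^m$ with finitely many $p$-efficient points if and only if $m\le3$.*

The distribution enters the Lagrangian dual of (1) only through the function $d(u)=\inf\{\langle u,z\rangle:z\in\mathcal Z_p(Y)\}$. This function determines $\operatorname{co}\mathcal Z_p(Y)$, because the hull is closed [3, Proposition 2.6]. For $m\le3$, every function $d$ arising from finitely many $p$-efficient points therefore also arises from a distribution with a convex $p$-level set. In the four-dimensional example, every distribution with the same function $d$ has a nonconvex $p$-level set.
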